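# ITERATED MEDIANS WITH A CONTINUOUS WINDOW DO NOT STALL ON NOISE IN TWO OR MORE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the median iteration of Li and Osher, started from a Lipschitz interpolation of independent symmetric noise on a large torus. With a fixed finite stencil it fails to remove the noise. We prove that the median filter with a fixed continuous radial window succeeds in every dimension $d\ge2$: its iterates tend to zero in mean square, for noise that is Gaussian or is an odd, bounded, Lipschitz function of a Gaussian. Thus an arbitrarily small bias decides the outcome of threshold dynamics started from a level set of such data. The same holds for motion by mean curvature. For bounded noise it also holds for the Li–Osher iteration, as the stencil is refined and the fidelity weight tends to zero. As an application, repeating one median filter on the $n\times n$ pixel grid gives mean square error $o(n^{-2/3})$ for piecewise Lipschitz images with separated $C^2$ edges and Gaussian noise. We obtain no rate of convergence in the number of iterations.

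**Key words.** Median filter, threshold dynamics, mean curvature motion, TV denoising, superconcentration.

**AMS subject classifications.** 94A08, 60K35, 53E10, 62G08.

## 1. Introduction

Li and Osher [1] showed that the minimizer of $\sum_{i=1}^p w_i|c-u_i|+\lambda(c-f)^2$ is the median of $2p+1$ explicit numbers. Applying their formula at all points at once gives the iteration

$$u_0=f,\qquad u_{k+1}(x)=\arg\min_{c\in\mathbb R}\Big\{\int|c-u_k(x+z)|\,d\mu(z)+\lambda\,(c-f(x))^2\Big\},\tag{1.1}$$

where $\mu$ is a symmetric probability measure, the *stencil*. For a finite stencil, this is the parallel form of their coordinate descent for the Rudin–Osher–Fatemi model [2]. For $\lambda=0$ it is Tukey's repeated median filter [3]. When medians are unique, the level sets $E_k=\{u_k>s\}$ of this filter follow the threshold dynamics [4]

$$E_{k+1}=\{x:\ \mu(E_k-x)>1/2\}.\tag{1.2}$$

As a radial window shrinks, the filter approximates motion by mean curvature [5, 6, 7],

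$$u_t=|\nabla u|\operatorname{div}\big(\nabla u/|\nabla u|\big).\tag{1.3}$$

We ask whether these evolutions remove noise. Li and Osher note that their iteration can stop short of the minimizer, and they report better images when more neighbors are used. We show that every finite stencil gets stuck on noise, and that for $d\ge2$ the obstruction disappears in the limit of a continuous window. The window need not grow or shrink, and it may have any size relative to the pixels.

The question has been asked in two other forms. The first is whether any initial bias decides the outcome of a majority dynamics. For zero-temperature Glauber dynamics on $\mathbb Z^d$, this is known for a large bias [8], and for any fixed bias in sufficiently high dimension [9]. In general it is a folklore open problem; see [10]. For curve shortening in the plane, where distinct level lines do not interact, coarsening can be described through percolation [11]. That description fails for (1.2), which merges nearby components. It also fails for $d\ge3$, where both phases can percolate. We answer the question positively for (1.2) and (1.3) in every dimension $d\ge2$, for the data described in the abstract. Our data also include smoothed white noise, the type of initial condition for (1.3) that arises from the Allen–Cahn equation [12].

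The second form is due to Arias-Castro and Donoho [13]. On $n\times n$ images with edges, they proved that a moving average and a single median filter both have worst-case error of order $n^{-2/3}$, while two medians of very different widths reach $n^{-6/7}$. They left open the performance of Tukey's indefinitely repeated median. We prove that repeating a single filter improves on $n^{-2/3}$ by an unbounded factor. We do not prove a gain by a power of $n$.

The proof studies limits in law of the iterates, in three steps.

- Every limit is ergodic, because the iteration is nonexpansive in the maximum norm. This uses Talagrand's inequality [14, 15] and averaging over translations, as in [16]. Sharp threshold arguments were applied to majority dynamics on finite graphs in [17].
- At suitable times, every limit has period two. This uses the classical energy of threshold networks [18].
- A stationary Lipschitz state of period two depends on one coordinate only. The calculation is in the spirit of the flatness arguments for stable interfaces in [19, 20]. Here the neighboring level sets supply the stability, and stationarity removes any restriction on the dimension.

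Ergodicity makes the distinguished direction deterministic, and the symmetry of the lattice then forces the limit to be constant. Our results concern convergence in mean square, not almost sure fixation. They do not cover $\pm1$ labels or Glauber dynamics.

## 2. The main theorem

Let $d\ge2$ and $Q=[-\frac12,\frac12)^d$. The *cubic group* consists of the permutations and sign changes of the coordinates. All stencils are assumed invariant under it. *Stationary* means invariant in law under translations by $\mathbb Z^d$.

A *window* is a probability density $K$ of one of two kinds:

- $K(z)=K_0(|z|)$ for $|z|<h$ and $K(z)=0$ otherwise, with $K_0$ Lipschitz and positive on $[0,h)$;
- $K$ is a centered radial Gaussian, in which case we put $h=\infty$.

The uniform density on a ball is the basic example. We write $Mu(x)$ for the minimizer of $\int|c-u(x+z)|K(z)\,dz$. For bounded continuous $u$ it is unique, since the ball $B(x,h)$ is connected. For a general stencil and $\lambda=0$, we define (1.1) by the limit $\lambda\searrow0$, which selects the minimizer nearest to $f(x)$.

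The data are

$$f(x)=\sum_{i\in\mathbb Z^d}\varphi(x-i)\,\theta(g_i).\tag{2.1}$$

The $g_i$ are standard normal variables, independent for $i\in(\mathbb Z/n\mathbb Z)^d$ and extended periodically. The function $\theta$ is odd, bounded and Lipschitz; examples give uniform noise and truncated Gaussian noise. The function $\varphi\ge0$ is Lipschitz, compactly supported and invariant under the cubic group, and $\sum_i\varphi(x-i)=1$. Multilinear interpolation is an example.

**THEOREM 2.1.** *Let $K$ be a window. Suppose that the stencils $\mu_m$ converge weakly to $K\,dz$, and that $\lambda_m\to0$, $n_m\to\infty$ and $k_m\to\infty$, with no relation between the speeds. Then the iterates (1.1) with stencil $\mu_m$, weight $\lambda_m\ge0$ and data (2.1) of period $n_m$ satisfy*

$$\sup_x\ \mathbb E\,|u_{k_m}(x)|^2\longrightarrow0 .$$

The choice $\mu_m=K\,dz$, $\lambda_m=0$ is allowed, and it gives the following statement on the whole space.

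**COROLLARY 2.2.** *Let $f$ be given by (2.1), with all $g_i$, $i\in\mathbb Z^d$, independent. Then $M^kf(x)\to0$ in mean square. For every $s>0$, the dynamics (1.2) with $\mu=K\,dz$ and $E_0=\{f>-s\}$ satisfies $\mathbb P(B\subset E_k)\to1$ for every bounded set $B$.*

We first record two elementary facts. For $\lambda>0$, raising $u_k$ or $f$ lowers the one-sided derivatives in $c$ of the objective in (1.1), and so raises the minimizer. Hence, for all $\lambda\ge0$, the map $f\mapsto u_k$ preserves order. It is also odd and commutes with translations and with adding constants. Therefore

$$\|u_k-u_k'\|_\infty\le\|f-f'\|_\infty\tag{2.2}$$

for any two data $f,f'$. Comparing $f$ with its translates, we find that all iterates lie in

$$X=\{u:\ |u|\le A,\ \operatorname{Lip}(u)\le L\},$$

where $A$ and $L$ depend only on $\varphi$ and $\theta$. The space $X$ is compact under locally uniform convergence.

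The second fact is a continuity property.

**(C)** Let $v_m\to v$ in $X$, $f_m\in X$, $\mu_m\to K\,dz$ and $\lambda_m\to0$. At each $x$, the objective in (1.1) formed from $v_m$ and $f_m$ converges to $\int|c-v(x+z)|K(z)\,dz$, uniformly for $|c|\le A$. Consequently its minimizer converges to $Mv(x)$.

Call a Lipschitz function $u$ *flat* if, for almost every $y$ with $\nabla u(y)\ne0$, it is constant on some hyperplane through $y$. Constants are flat.

Call a sequence of random elements $v_m=V_m(g)$ of $X$ *admissible* if $g$ has period $n_m\to\infty$ and the maps $V_m$ are odd, commute with lattice translations and the cubic group, and are Lipschitz in the maximum norms, uniformly in $m$. By (2.2), any sequence of iterates with $n_m\to\infty$ is admissible.

**LEMMA 2.3.** *If an admissible sequence converges in law to $v$, and $v$ is almost surely flat, then $v\equiv0$ almost surely.*

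*Proof.* We first show that $v$ is ergodic. Let $\Psi(v)$ be a Lipschitz function of finitely many values of $v$. Scale it so that $Y(g)=\Psi(V_m(g))$ is 1-Lipschitz in the maximum norm for every $m$. Then $\sum_i|\partial_iY|\le1$ almost everywhere.

For $2\le N\le n_m$, let $\bar Y$ be the average of the translates of $Y$ by $\{1,\dots,N\}^d$, and put $p_i=\mathbb E|\partial_i\bar Y|$. By stationarity,

$$|\partial_i\bar Y|\le1,\qquad \sum_ip_i\le1,\qquad p_i\le N^{-d}.$$

The Ornstein–Uhlenbeck formula for the variance, combined with hypercontractivity, states that $\operatorname{Var}\bar Y\le\int_0^1\sum_i\|\partial_i\bar Y\|_{L^{1+\rho}}^2\,d\rho$; see [15]. Thus

$$\operatorname{Var}\bar Y\le\int_0^1\sum_ip_i^{2/(1+\rho)}\,d\rho\le\int_0^1N^{-d(1-\rho)/2}\,d\rho\le\frac{2}{d\log N}.\tag{2.3}$$

This bound passes to the limit $m\to\infty$. Letting $N\to\infty$, we see that the ergodic average of $\Psi(v)$ is deterministic. Such functions $\Psi$ are dense in $L^2$, so $v$ is ergodic.

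Next, a hyperplane through a point of differentiability $y$ on which $v$ is constant must be orthogonal to $\nabla v(y)$. Hyperplanes carrying different values are disjoint, and hence parallel. Since $\nabla v=0$ almost everywhere on each level set, a nonconstant flat function has two such hyperplanes with different values. Every other one is parallel to them. So $\nabla v$ is almost everywhere parallel to a single line.

By ergodicity, the matrix $\mathbb E\int_Q\nabla v\otimes\nabla v$ is the almost sure limit of the spatial averages of $\nabla v\otimes\nabla v$. It therefore has rank at most one. It is also invariant under the cubic group, so it is a multiple of the identity. As $d\ge2$, it vanishes. Thus $v$ is a constant, which is deterministic by ergodicity. It is zero because $v$ and $-v$ have the same law. □

**LEMMA 2.4.** *Let $u$ be a stationary random element of $X$ with $M(Mu)=u$. Then $u$ is almost surely flat.*

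*Proof.* Put $v=Mu$. Let $\sigma_s$ and $\sigma_s'$ be the restrictions of $\mathcal H^{d-1}$ to $\{u=s\}$ and $\{v=s\}$. Put $\nu=\nabla u/|\nabla u|$ and $\nu'=\nabla v/|\nabla v|$.

By the coarea formula [21], almost every level $s$ has the following properties, and also the same properties for $v$. The set $\{u=s\}$ has Lebesgue measure zero, $\int(1+|y|)^{-d-1}d\sigma_s<\infty$, the normal $\nu$ is defined $\sigma_s$-almost everywhere, and

$$D\mathbf 1_{\{u>s\}}=\nu\,\sigma_s .\tag{2.4}$$

Moreover, for every continuous $\zeta\ge0$ with compact support,

$$\liminf_{t\searrow0}\frac1t\int_{\{s<u\le s+t\}}\zeta\,dy\ \ge\ \int\frac{\zeta}{|\nabla u|}\,d\sigma_s .\tag{2.5}$$

To obtain (2.5), apply Lebesgue's differentiation theorem in $s$ to the right side for a countable family of functions $\zeta$, and approximate a general $\zeta$ from below.

*Step 1: Differentiating the median equation.* Fix such a level and let $\psi=K*\mathbf 1_{\{u>s\}}$. Since $K$ has bounded variation, $\psi$ is Lipschitz with a constant $C_K$ depending only on $K$. By (2.4), its weak gradient is $K*(\nu\sigma_s)$.

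This gradient is continuous at $x$ unless $h<\infty$ and $\sigma_s(\partial B(x,h))>0$. Distinct spheres meet in an $\mathcal H^{d-1}$-null set, so there are only countably many exceptional $x$. Therefore $\psi$ is differentiable at $\sigma_s'$-almost every $x$, with gradient $K*(\nu\sigma_s)(x)$. Also $\psi(x)=1/2$ at these points, because $Mu(x)=s$ and $\{u=s\}$ is null.

Take such an $x$ with $\nabla v(x)\neq0$. Let $x_t=x+t\nu'(x)$ and $0<b<|\nabla v(x)|$. For small $t>0$ we have $Mu(x_t)>s+bt$. So the set $\{u>s+bt\}$ carries at least half of the window at $x_t$, and

$$\psi(x_t)-\psi(x)\ \ge\int_{\{s<u\le s+bt\}}K(x_t-y)\,dy .$$

Let $\zeta\ge0$ be continuous, with compact support in $B(x,h)$ and $\zeta<K(x-\cdot)$ on that support. Then $K(x_t-\cdot)\ge\zeta$ for small $t$. Divide by $t$, use (2.5), and take the supremum over $\zeta$ and $b$. We obtain

$$\int K(x-y)\frac{|\nabla v(x)|}{|\nabla u(y)|}\,d\sigma_s(y)\ \le\int K(x-y)\,\nu'(x)\cdot\nu(y)\,d\sigma_s(y)\ \le\ C_K .\tag{2.6}$$

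Since $u=Mv$, the same inequality holds with $u$ and $v$ exchanged.

*Step 2: Using stationarity.* For a function $H(x,y)$ built from $\nabla v(x)$ and $\nabla u(y)$, write

$$\langle H\rangle=\mathbb E\int ds\int_{x\in Q}\int_{y\in\mathbb R^d}K(x-y)H(x,y)\,d\sigma_s(y)\,d\sigma_s'(x).$$

If $H\ge0$ or $\langle|H|\rangle<\infty$, the restriction $x\in Q$ can be replaced by $y\in Q$. To see this, split the unrestricted variable among the lattice translates of $Q$ and use stationarity.

Let $a=|\nabla v(x)|/|\nabla u(y)|$. By (2.6) and the coarea formula, $\langle a\rangle\le C_KL$. The exchanged inequality gives $\langle1/a\rangle\le C_KL$. Hence $\langle1\rangle<\infty$, and we may integrate the first inequality of (2.6), and its exchanged form, to get

$$\langle a\rangle\le\langle\nu\cdot\nu'\rangle,\qquad\langle1/a\rangle\le\langle\nu\cdot\nu'\rangle .$$

Adding these gives

$$\Big\langle\Big(a+\frac1a-2\Big)+|\nu-\nu'|^2\Big\rangle\le0 .\tag{2.7}$$

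Both terms are nonnegative. So, almost surely and for almost every $s$, we have $\nu(y)=\nu'(x)$ for $\sigma_s'\otimes\sigma_s$-almost every pair with $|x-y|<h$.

*Step 3: Finding the hyperplanes.* For $\sigma_s'$-almost every $x$, (2.4) now shows that $\mathbf 1_{\{u>s\}}$ is a nondecreasing function of $\nu'(x)\cdot y$ in $B(x,h)$. Since $\psi(x)=1/2$, the set $\{u>s\}\cap B(x,h)$ is, up to a null set, the half ball with inner normal $\nu'(x)$. Likewise, for $\sigma_s$-almost every $y$, the set $\{v>s\}\cap B(y,h)$ is the half ball with inner normal $\nu(y)$.

Fix such a $y$. Let $e=\nu(y)$ and $\Pi=y+e^\perp$. Let $P$ be the set of $x\in\Pi$ for which $\{u>s\}\cap B(x,h)$ is the half ball with inner normal $e$. Define $P'$ in the same way using $v$. Both sets are closed, and $y\in P'$.

If $x\in P$, then in $B(x,h)$ the measure $\sigma_s$ is area on $\Pi$ and $\nu=e$. So almost every point of $\Pi\cap B(x,h)$ lies in $P'$, and by closedness every point does. The same holds with $P$ and $P'$ exchanged. Thus $P=P'$ is open and closed in $\Pi$, and so equals $\Pi$. By continuity, $u=s$ on $\Pi$. The coarea formula now shows that $u$ is flat. □

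*Proof of Theorem 2.1.* Let $e_k(x,c)$ be the objective in (1.1), and define

$$J_k=\mathbb E\int_Q\Big[\int|u_{k+1}(x)-u_k(x+z)|\,d\mu(z)+\lambda(u_{k+1}-f)^2+\lambda(u_k-f)^2\Big]dx .$$

Since $\mu$ is even and the iterates are stationary, $u_k$ and $u_{k+1}$ can be exchanged in the first term. Hence

$$J_k-J_{k+1}=\mathbb E\int_Q\big[e_{k+1}(x,u_k(x))-e_{k+1}(x,u_{k+2}(x))\big]dx\ \ge0 .\tag{2.8}$$

Now take $\mu=\mu_m$ and $\lambda=\lambda_m$. The energies $J_0$ are bounded, so there are times $j_m<k_m$ at which the difference (2.8) is $O(1/k_m)$.

Let $(u,v,w)$ be a subsequential limit in law of $(u_{j_m},u_{j_m+1},u_{j_m+2})$. By Skorokhod's representation and (C), we have $v=Mu$ and $w=Mv$. Passing to the limit in (2.8) shows that $u(x)$ also minimizes $\int|c-v(x+z)|K(z)\,dz$. Uniqueness of the median gives $u=Mv$. By Lemmas 2.4 and 2.3, $u=0$, and then $v=0$.

It follows that $J_{j_m}\to0$, and by monotonicity $J_{k_m}\to0$. So any limit $(u,v)$ of $(u_{k_m},u_{k_m+1})$ satisfies $v(x)=u(x+z)$ for all $x$ and all $|z|<h$. Such a $u$ is constant, and it is zero by Lemma 2.3. Thus $u_{k_m}\to0$ in law in $X$. Boundedness and stationarity give the theorem. □

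*Proof of Corollary 2.2.* Extend periodically the variables $g_i$ in a cube of side $n$ around the origin. The resulting data converge to $f$ in $X$ as $n\to\infty$. By (C), their $k$th iterates converge to $M^kf$ for each $k$. Theorem 2.1, with $n_m$ growing fast enough, gives the first claim. The second follows from the Lipschitz bound and the identity $E_k=\{M^kf>-s\}$. □

## 3. Applications

**3.1. The Li–Osher iteration with more neighbors.** Let $\mu_q$ be uniform on the points of $q^{-1}\mathbb Z^d$ in a fixed ball. Then (1.1) is a finite computation on a grid $q$ times finer than the data. One may also keep only the points joining opposite colors of the checkerboard. A checkerboard sweep as in [1] then amounts to two steps of (1.1).

In both cases Theorem 2.1 applies as $q\to\infty$ and $\lambda\to0$. It is uniform over all large $k$, so it covers whatever state the iteration finally stalls in. The refinement cannot be omitted.

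**PROPOSITION 3.1.** *If $\mu$ has finite support and $\theta\not\equiv0$, then $\mathbb E|u_k(0)|^2\ge c>0$ for all $k$, $n$ and $\lambda\ge0$. The same is true in dimension one for any window with $h<\infty$.*

*Proof.* Choose one vector $z_l$ from each pair $\pm z$ of nonzero points of the support. Let $S$ be the set of all sums of subsets of the $z_l$. If $x\in S$, then for each $l$ one of $x\pm z_l$ lies in $S$. So $\mu(S-x)\ge1/2$. In dimension one, $S=[0,2h]$ has the same property.

Suppose that $f\ge a$ and $u_k\ge a$ on $S$. For $x\in S$ and $\lambda>0$, the objective in (1.1) is strictly decreasing on $c<a$. So $u_{k+1}\ge a$ on $S$, and this persists as $\lambda\searrow0$. Hence $u_k(0)\ge\min_Sf$ for all $k$. For some $a>0$, the event $\min_Sf\ge a$ has probability bounded below independently of $n$. □

Theorem 2.1 also gives consistency for images.

**COROLLARY 3.2.** *Let $F$ be 1-periodic and Riemann integrable, and replace $\theta(g_i)$ in (2.1) by $F(i/n)+\theta(g_i)$. Suppose that the stencils $\mu_n$ are supported in a fixed ball and converge to a window, that $\lambda_n\to0$, and that $k_n\to\infty$ with $k_n=o(n)$. Then*

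$$n^{-d}\sum_i\mathbb E|u_{k_n}(i)-F(i/n)|^2\to0 .$$

*Proof.* The value $u_k(i)$ depends only on data within distance $Ck$ of $i$. By (2.2), $u_k(i)-F(i/n)$ differs from the iterate for pure noise by at most the oscillation of $F$ on $B(i/n,Ck/n)$. The mean square of these oscillations tends to zero by Riemann integrability. □

**3.2. Motion by mean curvature.** Let $S_tf$ be the viscosity solution of (1.3) with continuous periodic data $f$. We use the following standard facts [22, 23]. The semigroup $S_t$ preserves order, and it commutes with rigid motions and with continuous monotone changes of gray level. The set $\{S_tf>s\}$ depends only on $\{f>s\}$, and does so monotonically. For Lipschitz $f$, the solution is the limit, uniformly on bounded time intervals, of the smooth solutions $u^\varepsilon$ of

$$u_t=\Delta u-\frac{\nabla u\cdot D^2u\,\nabla u}{|\nabla u|^2+\varepsilon^2}\tag{3.1}$$

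with mollified data. These solutions obey the same maximum and Lipschitz bounds as $f$.

**THEOREM 3.3.** *Let $d\ge2$, $t_m\to\infty$ and $n_m\to\infty$. For data (2.1) of period $n_m$, we have $\sup_x\mathbb E|S_{t_m}f(x)|^2\to0$.*

*Proof.* Write the Hessian of $u=u^\varepsilon$ in an orthonormal frame whose last vector is parallel to $\nabla u$:

$$D^2u=\begin{pmatrix}B&b\\ b^T&c\end{pmatrix}.$$

Put $\beta=\operatorname{tr}B$ and $\alpha=\varepsilon^2/(|\nabla u|^2+\varepsilon^2)$, so that $u_t=\beta+\alpha c$. On the torus, the quantity

$$(\Delta u)^2-|D^2u|^2=\beta^2+2\beta c-|B|^2-2|b|^2$$

has integral zero. Subtracting it from $2u_t\Delta u$ gives

$$-\frac d{dt}\int|\nabla u|^2=\int\Big[(\beta+\alpha c)^2+(2\alpha-\alpha^2)c^2+|B|^2+2|b|^2\Big].\tag{3.2}$$

In particular, by lower semicontinuity, $S_t$ does not increase the Dirichlet energy of periodic Lipschitz functions.

Let $Z_{ij}=\partial_iu\,\nabla\partial_ju-\partial_ju\,\nabla\partial_iu$. This is $D^2u$ applied to a vector orthogonal to $\nabla u$, so $|Z_{ij}|^2\le L^2(|B|^2+|b|^2)$. Choose $\varepsilon_m$ so that $\mathbb E\sup_{t\le t_m}\|u^{\varepsilon_m}(t)-S_tf\|_\infty\to0$. By (3.2), there are deterministic times $\tau_m\le t_m$ at which $w_m=u^{\varepsilon_m}(\tau_m)$ satisfies

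$$\mathbb E\int_Q\sum_{i,j}|Z_{ij}|^2\le C/t_m .$$

We show that limits of $w_m$ are flat, by an argument modeled on curvature varifolds [24]. Let $\pi_m$ be the image of Lebesgue measure under $x\mapsto(x,w_m(x),\nabla w_m(x))$. Along a subsequence, using Skorokhod's representation, we may assume that almost surely $w_m\to w$ in $X$, $\pi_m\to\pi$ vaguely, and $Z_{ij}\to0$ in $L^2_{\rm loc}$.

The field $\partial_iw_m\,e_j-\partial_jw_m\,e_i$ is divergence free and orthogonal to $\nabla w_m$. So for every smooth compactly supported $\zeta(x,r,p)$,

$$\int(p_i\,\partial_{x_j}\zeta-p_j\,\partial_{x_i}\zeta)\,d\pi_m=-\int\nabla_p\zeta(x,w_m,\nabla w_m)\cdot Z_{ij}\,dx\longrightarrow0 .$$

Hence $\pi$ is invariant under the flows $(x,r,p)\mapsto(x+t(p_ie_j-p_je_i),r,p)$. For $p\ne0$, the vectors $p_ie_j-p_je_i$ span $p^\perp$. The support of $\pi$ lies in $\{r=w(x)\}$. Therefore $w$ is constant on $x+p^\perp$ whenever $(x,w(x),p)$ is in the support and $p\neq0$.

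Since $\nabla w_m\rightharpoonup\nabla w$, the conditional mean of $p$ given $x$ is $\nabla w(x)$. So such a $p$ exists for almost every $x$ with $\nabla w(x)\ne0$, and $w$ is flat. The function $w$ is also a limit of the admissible sequence $S_{\tau_m}f$. By Lemma 2.3, $S_{\tau_m}f\to0$ in law.

It remains to pass from $\tau_m$ to $t_m$. For $\eta>0$, the function $(S_tf-\eta)_+$ also solves (1.3). Its Dirichlet energy does not increase, so

$$\mathbb E\int_Q|\nabla(S_{t_m}f-\eta)_+|^2\le L^2\,\mathbb E\big|Q\cap\{S_{\tau_m}f>\eta\}\big|\longrightarrow0 .$$

The same holds for $-f$. Thus every limit of $S_{t_m}f$ has constant positive and negative parts. It is constant, and it is zero by Lemma 2.3. □

**3.3. Gaussian noise.** Gaussian data have no deterministic Lipschitz bound. For $\lambda=0$ we can remove this difficulty.

**THEOREM 3.4.** *Let $d\ge2$ and $n_m\to\infty$. Let $T_m=M^{k_m}$ with $k_m\to\infty$, or $T_m=S_{t_m}$ with $t_m\to\infty$. Suppose that $f$ has period $n_m$ and is either*

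*(a) given by (2.1) with $\theta(g)=g$; or*

*(b) equal to $\kappa*W$, where $W$ is periodic white noise and $\kappa$ is a window of bounded support.*

*Then $\sup_x\mathbb E|T_mf(x)|^2\to0$.*

For these operators, $\{T_mf>s\}=\tau(\{f>s\})$, where $\tau$ is an increasing map on open periodic sets. The next lemma says that sparse defects count for less than a small uniform shift. It follows the idea of the enhancement inequalities of Aizenman and Grimmett [25]. We fix an integer $R$, take $n$ large compared with $R$, and write $C_j=j+(-R,R)^d$ on the torus.

**LEMMA 3.5.** *Let $f=\sum_jG(\cdot-j,g_j)$, where the $g_j$ are independent standard normal vectors in $\mathbb R^D$. Suppose that $G$ is continuous, vanishes for $x\notin C_0$, is nondecreasing in each coordinate of $g$, and is $\Lambda$-Lipschitz in $g$ for the Euclidean norm. Suppose that $\mathbb P(f>s\text{ on }C_0)\ge c_0>0$.*

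*For every $\eta>0$ there is $\varepsilon=\varepsilon(d,R,\Lambda,c_0,\eta)>0$ with the following property. If $Z$ is a union of cubes $C_j$, chosen independently of each other and of $f$ with probability at most $\varepsilon$, then*

$$\mathbb P\big(x\in\tau(\{f>s\}\cup Z)\big)\le\mathbb P\big(x\in\tau(\{f>s-\eta\})\big).$$

*Proof.* We treat the sites one at a time. At site $j$, we delete the possible defect $C_j$ and add $\beta=\eta/(6R)^d$ to $f$ on $j+(-3R,3R)^d$. The total added at any point is at most $\eta$. So it suffices to show that no step lowers the probability.

Condition on the other remaining defects and on the $g_l$ with $l\notin N=\{l:|l-j|_\infty\le2R\}$. Let $U$ and $U'$ be the events in question without and with the defect $C_j$, and put $q=\mathbb P(U)$. Both events are increasing in $(g_l)_{l\in N}$.

The event $\{f>s\text{ on }C_j\}$ is also increasing, and it depends only on these variables. Its intersection with $U'$ lies in $U$. Harris' inequality gives $q\ge c_0\mathbb P(U')$. So the random defect raises the probability by at most

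$$\varepsilon\min(q/c_0,\,1-q)\le2\varepsilon q(1-q)/c_0 .$$

After adding $\beta$, the event contains the Euclidean $\delta$-neighborhood of $U$, where $\delta=\beta/(\Lambda|N|^{1/2})$. Let $\Phi$ be the normal distribution function. By the Gaussian isoperimetric inequality [26], this neighborhood has probability at least

$$\Phi(\Phi^{-1}(q)+\delta)\ge q+(1-e^{-c\delta})\,q(1-q).$$

Here we used $\Phi'\ge c\,\Phi(1-\Phi)$, with an absolute constant $c>0$. We take $\varepsilon=c_0(1-e^{-c\delta})/2$. □

*Proof of Theorem 3.4.* By nonexpansiveness, $T_mf(x)$ is an odd Lipschitz function of the underlying Gaussian noise, with a constant independent of $m$ and $x$. So it has uniformly Gaussian tails. It therefore suffices to prove that $\mathbb P(T_mf(x)>3\eta)\to0$, uniformly in $x$, for each $\eta>0$.

(a) Let $\tilde g_i$ be normal variables conditioned to lie in $[-A,A]$, and let $\tilde f$ be their interpolant. We can construct $g_i$ by declaring $i$ defective with probability $\mathbb P(|g_i|>A)$, independently of $\tilde g$, and setting $g_i=\tilde g_i$ at all other sites. If $C_0$ contains the support of $\varphi$, then

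$$\{f>3\eta\}\subset\{\tilde f>3\eta\}\cup Z .$$

The increasing map $\theta_A$ that transports the normal law to the conditioned law is odd and bounded. It is 1-Lipschitz, since $|\theta_A(t)|\le|t|$ and $\theta_A'(t)\le\Phi'(t)/\Phi'(\theta_A(t))$. So Lemma 3.5 applies to $\tilde f$, with constants independent of $A$ for large $A$. Fixing $A$ large, we get

$$\mathbb P(T_mf(x)>3\eta)\le\mathbb P(T_m\tilde f(x)>2\eta).$$

The right side tends to zero by Theorem 2.1 or Theorem 3.3.

(b) Write $f=\sum_jG_j$, where $G_j=\kappa*(W\mathbf 1_{j+Q})$. These fields are independent and continuous, and they vanish outside $C_j$ for a suitable $R$. For $q=3^l$, divide each cube $j+Q$ into $q^d$ equal subcubes. Let $G_j^q$ and $f^q$ be the conditional expectations of $G_j$ and $f$ given the integrals of $W$ over the subcubes.

The remainders $G_j-G_j^q$ are independent of each other and of $f^q$. By martingale convergence in the space of continuous functions, $\|G_j-G_j^q\|_\infty\to0$ in probability as $q\to\infty$. Declare $j$ defective if this norm exceeds $\eta/(2R)^d$. Then

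$$\{f>3\eta\}\subset\{f^q>2\eta\}\cup Z .$$

Lemma 3.5 applies to $f^q$ with $D=q^d$ and $\Lambda=\|\kappa\|_2$. The constant $c_0$ is uniform for large $q$. Indeed, $f^q\to f$ uniformly on $C_0$ in probability, and $\mathbb P(f>3\eta\text{ on }C_0)>0$ by the Cameron–Martin theorem. Fixing $q$ large, we get

$$\mathbb P(T_mf(x)>3\eta)\le\mathbb P(T_mf^q(x)>\eta).$$

Finally, $q^{-d/2}f^q(\cdot/q)$ has the form (a), with $\varphi(x)=\int_{Q/q}\kappa(x/q-y)\,dy$. Rescaling only changes the window or the time by a fixed factor. So the right side tends to zero. □

**3.4. Repeated medians on the pixel grid.** We now take $d=2$ and use no interpolation. The data are $y_i=F(i/n)+g_i$. For an integer $r$, let $M_ry(i)$ be the median of the $y_j$ with $|j-i|\le r$. The number of these points is odd.

Fix $\ell,\rho,\Lambda>0$. Let $\mathcal F$ be the class of functions $F$ from the unit torus to $[0,1]$ that have an edge set $\Gamma$ with the following properties:

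- $\Gamma$ is a finite union of disjoint closed $C^2$ curves, of total length at most $\ell$;
- at each point of $\Gamma$, both open tangent discs of radius $\rho$ miss $\Gamma$;
- $F$ is $\Lambda$-Lipschitz on every open disc that misses $\Gamma$.

**THEOREM 3.6.** *For every $\varepsilon>0$ there are an integer $k$ and a number $a>0$ such that, with $r=\lceil an^{1/3}\rceil$ and for all large $n$,*

$$\sup_{F\in\mathcal F}\ \frac1{n^2}\sum_i\mathbb E\,|M_r^ky(i)-F(i/n)|^2\le\varepsilon\,n^{-2/3}.$$

*Proof.* We first consider pure noise on $\mathbb Z^2$, with $k$ fixed and $r\to\infty$. For $b>0$ and $x\in r^{-1}\mathbb Z^2$, put

$$\Sigma_r(x)=\frac1r\sum_{|j-rx|\le r}\operatorname{sign}(g_j-b/r),$$

and extend $\Sigma_r$ bilinearly. Almost surely, $rM_rg(j)>b$ exactly when $\Sigma_r(j/r)>0$.

The increment of $\Sigma_r$ between distinct grid points $x,x'$ is a centered sum of at most $Cr^2|x-x'|$ independent terms, each of size $1/r$. Its $p$th moment is therefore at most $C_p|x-x'|^{p/2}$, uniformly in $b$ and $r$. By Kolmogorov's criterion and the central limit theorem, $\Sigma_r$ converges in law, locally uniformly, to $G-b\sqrt{2\pi}$, where $G=\mathbf 1_{B(0,1)}*W$.

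Medians commute with thresholding. Also, the argument for (C) applies to locally uniformly convergent continuous functions when the stencils have a common bounded support. With $M$ the median over the unit disc, we obtain

$$\limsup_{r\to\infty}\mathbb P\big(rM_r^kg(0)>b\big)\le\mathbb P\big(M^{k-1}G(0)\ge b\sqrt{2\pi}\big).\tag{3.3}$$

Next let $Y_r=\max_{|j|\le kr}r|M_rg(j)|$. For $b\le2r$, the mean of $\Sigma_r$ is at most $-cb$. The moment bounds in Kolmogorov's criterion then give $\mathbb P(Y_r>b)\le C_kb^{-8}$. For $b>2r$, a window of $N\ge r^2$ points has median above $b/r$ with probability at most $2^N(1-\Phi(b/r))^{N/2}\le e^{-b^2/8}$. So $\mathbb P(Y_r>b)\le C_kb^2e^{-b^2/8}$ in this range.

Thus $\sup_r\mathbb EY_r^2<\infty$, and since $r|M_r^kg(0)|\le Y_r$, we may integrate (3.3) against $b\,db$. By symmetry,

$$\limsup_{r\to\infty}r^2\,\mathbb E|M_r^kg(0)|^2\le\gamma_k:=\frac1{2\pi}\,\mathbb E|M^{k-1}G(0)|^2 .\tag{3.4}$$

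The value $M^{k-1}G(0)$ depends only on a bounded region, so Theorem 3.4(b) shows that $\gamma_k\to0$.

Now let $r=\lceil an^{1/3}\rceil$, and let $\delta(i)$ be the distance from pixel $i$ to $n\Gamma$. We consider three cases.

*Case 1: $\delta(i)>kr$.* By nonexpansiveness, the error is at most $|M_r^kg(i)|+\Lambda kr/n$. Since $kr/n=o(1/r)$, these pixels contribute at most $(\gamma_k+o(1))r^{-2}$.

*Case 2: $2r\le\delta(i)\le kr$.* Let $p$ be the nearest point of $n\Gamma$, and put $e=(i-p)/|i-p|$. A closed half of the window contains more than half of its points. So a median lies between the extreme values on that half. By induction, $M_r^ky(i)$ lies between the extreme values of $M_ry$ on

$$\{j:\ |j-i|\le(k-1)r,\ e\cdot(j-i)\ge0\}.$$

Every point $p+w$ in the window of such a $j$ satisfies $e\cdot w\ge r$ and $|w|\le2kr$. For large $n$ this gives $|w|^2<2\rho n\,e\cdot w$, so the point lies in the tangent disc containing $i$. The error is therefore at most $\Lambda kr/n+\max_{|j-i|\le kr}|M_rg(j)|$, which has mean square $O_k(r^{-2})$. These pixels form a fraction $O(kr/n)$ of the image, so they contribute $o(r^{-2})$.

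*Case 3: $\delta(i)<2r$.* The error is at most $1+|M_r^kg(i)|$. These pixels contribute at most $Cr/n$ for large $n$, where $C$ does not depend on $k$ or $a$.

In total, the error is at most $(\gamma_ka^{-2}+Ca+o(1))\,n^{-2/3}$. We choose $a$ small and then $k$ large. □

## 4. Conclusion

For the noise models considered here and $d\ge2$, the stalling of the median iteration on noise is caused by the finite stencil. A continuous radial window of any fixed size removes the noise, and so does motion by mean curvature. On the pixel grid, repeating one median filter beats a single pass by an unbounded factor. A rate of convergence in the number of iterations, and almost sure convergence, remain open.
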